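# The MCB1 and MCB2 conjugate gradient methods converge under every relative gradient error below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems of Mehamdia, Chaib and Bechouat for the MCB1 and MCB2 methods assume exact gradients and a bounded level set. We analyse the same formulas, without restarts, when the gradients are inexact. The objective is bounded below and has a Lipschitz gradient. The line search may move in either direction along the search line, and it uses either the strong Wolfe conditions for the true objective or sufficiently accurate function values. If the gradient errors are at most $\eta\|\nabla f(x_k)\|+\zeta$ with $\eta<1$, then $\liminf\|\nabla f(x_k)\|\le\zeta/(1-\eta)$. Neither the range of $\eta$ nor this level can be improved. In contrast, the Fletcher–Reeves and Dai–Yuan methods can fail on planar quadratics for every $\eta>0$. Nondegenerate random errors lead to a stronger conclusion: the whole gradient sequence tends to zero almost surely. For isotropic errors of relative size $0<\eta\le1/2$ in $\mathbb R^n$ and strong Wolfe steps, an $\varepsilon$-stationary point is reached in $O(n^{1/3}\eta^{-2/3}\varepsilon^{-2})$ expected iterations. In the plane this order is sharp for small $\eta$ and $\varepsilon$, when the Armijo constant is at most $1/2$.

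## 1. Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them attractive for large problems. In such problems the gradient is often known only approximately. We consider

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable. A CG method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.2}$$

Throughout, $G_k=\nabla f(x_k)$ is the true gradient and $g_k$ is the vector supplied to the method in its place. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kG_k^Td_k,\qquad |G_{k+1}^Td_k|\le\sigma|G_k^Td_k|.\tag{1.3}$$

With $y_k=g_{k+1}-g_k$, the Fletcher–Reeves (FR) [12] and Dai–Yuan (DY) [9] coefficients are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

The classical theory takes $g_k=G_k$. Al-Baali [1] proved $\liminf\|G_k\|=0$ for FR when $\sigma<1/2$, and Dai and Yuan [9] proved it for DY under the weak Wolfe conditions. Dai et al. [8] showed that sufficient descent is unnecessary in the strong Wolfe analysis. Wei, Li and Qi [20] and Dai and Wen [10] placed a multiple of $|d_k^Tg_{k+1}|$ in the denominator of $\beta_k$ to secure descent.

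Mehamdia, Chaib and Bechouat [14] combined this term with a new numerator and obtained the MCB1 and MCB2 methods. Their Theorems 3.1 and 3.2 state that $\liminf\|G_k\|=0$ for exact gradients, strong Wolfe steps, a Lipschitz gradient and a bounded level set.

Stronger guarantees have been obtained by safeguarding the direction. Li, Ni and Zhang [13] truncate $\beta_k$ to enforce an angle condition. Chan–Renous-Legoubin and Royer [6] and Neumaier, Kimiaei and Azmi [16] use restarts to obtain complexity bounds, and Berahas, O'Neill and Royer [4] extend the restart approach to noisy problems. Gradient methods with errors are treated in [3, 5, 19], and line search methods with noise and sufficiently good descent directions in [2]. Smoothed analyses of CG [7, 15] concern randomly perturbed quadratics. We know of no published convergence theorem for an unrestarted FR or DY type formula that covers all persistent relative errors below one.

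Our aim is to prove such a theorem for MCB1 and MCB2. We assume that $f$ is bounded below with a Lipschitz gradient. Since $d_k$ may now point uphill, we allow $\alpha_k$ to have either sign. For steps satisfying (1.3), the results are as follows.

1. If $\|g_k-G_k\|\le\eta\|G_k\|+\zeta$ with $\eta<1$, then $\liminf\|G_k\|\le\zeta/(1-\eta)$, with an explicit rate (Theorem 3.1). No relation between $\eta$ and $\sigma$ is needed. The case $\eta=\zeta=0$ contains both theorems of [14].
2. Under a nondegeneracy condition on random errors, $\sum\|G_k\|^2<\infty$ almost surely for all the parameters allowed in [14] (Theorem 3.2). For isotropic relative errors with $0<\eta\le1/2$, the expected complexity is $O(n^{1/3}\eta^{-2/3}\varepsilon^{-2})$ (Corollary 5.1).
3. For $\delta\le1/2$, the ranges of the denominator parameter in Theorem 3.1 cannot be extended to smaller nonnegative values, and FR and DY can fail for every $\eta>0$ (Theorem 4.1). The order $\eta^{-2/3}\varepsilon^{-2}$ is attained in the plane for small $\eta$ and $\varepsilon$ (Theorem 4.2).

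Theorems 3.1 and 3.2 also cover a line search that uses no derivatives.

Section 2 presents the algorithms and estimates their directions. Section 3 proves convergence. Section 4 contains the worst-case examples, Section 5 treats specific error models, and Section 6 concludes.

## 2. The methods with inexact gradients

The coefficients of [14] are

$$\beta_k^{MCB1}=\frac{\|g_{k+1}\|^2-\rho|g_{k+1}^Tg_k|\omega_k}{d_k^Ty_k+\mu|d_k^Tg_{k+1}|},\qquad
\beta_k^{MCB2}=\frac{\|g_{k+1}\|^2-\rho|g_{k+1}^Tg_k|\omega_k}{\|g_k\|^2+\mu|d_k^Tg_{k+1}|},\tag{2.1}$$

where

$$\omega_k=\frac{|g_{k+1}^Td_k|\,g_{k+1}^Td_k}{\|g_k\|\|g_{k+1}\|\|d_k\|^2}.$$

In [14] it is required that $\mu>1+\rho$. Unless stated otherwise, we assume only

$$\rho\in[0,1],\qquad \mu\ge1\ \text{ for MCB1},\qquad \mu>0\ \text{ for MCB2}.\tag{2.2}$$

Put $u_k=d_k/\|d_k\|$. If $d_k=0$, we set $u_k=0$, $\omega_k=0$ and $x_{k+1}=x_k$.

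### 2.1. Algorithms

**Step 1.** Choose $x_0$, obtain $g_0$, and set $d_0=-g_0$, $k=0$.

**Step 2.** If $g_k=0$, stop.

**Step 3.** Compute $x_{k+1}$ by Search W or Search D below, the same one throughout the run.

**Step 4.** Obtain $g_{k+1}$. If it is nonzero, compute $d_{k+1}$ from (1.2) and (2.1).

**Step 5.** Increase $k$ by one and return to Step 2.

**Search W.** If $G_k^Td_k=0$, take $\alpha_k=0$. Otherwise take any $\alpha_k$ with $\alpha_kG_k^Td_k<0$ that satisfies (1.3).

This is the usual strong Wolfe search along the downhill half of the line. It uses exact values and slopes of the one-variable function $\alpha\mapsto f(x_k+\alpha d_k)$. The second search, modelled on De Leone, Gaudioso and Grippo [11], needs neither.

**Search D.** Let $\gamma>0$ and trial lengths $\ell_k>0$ be given. Let $\tilde f$ denote function values with error at most $\gamma\ell_k^2/4$. Call $s$ *acceptable* if
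$$\tilde f(x_k+su_k)\le\tilde f(x_k)-\gamma s^2.$$
If neither of $\pm\ell_k$ is acceptable, set $x_{k+1}=x_k$. Otherwise start from an acceptable $s\in\{\pm\ell_k\}$, replace $s$ by $2s$ as long as $2s$ is acceptable, and set $x_{k+1}=x_k+su_k$.

### 2.2. The length of the search direction

To treat both methods together, put $D_k=-g_k^Td_k$ and $\nu=\mu-1$ for MCB1, and $D_k=\|g_k\|^2$ and $\nu=\mu$ for MCB2. Define

$$h_k=\frac{g_k}{\|g_k\|^2},\quad v_k=\frac{d_k}{D_k},\quad t_k=\|v_k\|,\quad q_k=g_{k+1}^Tv_k,\quad c_k=\frac{g_{k+1}^Tu_k}{\|g_{k+1}\|}.$$

The numerator in (2.1) equals $N_k\|g_{k+1}\|^2$, where

$$N_k=1-\rho\frac{|g_{k+1}^Tg_k|}{\|g_{k+1}\|\|g_k\|}\,c_k|c_k|\in[1-c_k^2,\,1+c_k^2].$$

The denominator equals $D_kR_k$, where $R_k=1+q_k+\mu|q_k|$ for MCB1 and $R_k=1+\mu|q_k|$ for MCB2. In both cases

$$1\le1+\nu|q_k|\le R_k\le1+(\mu+1)|q_k|.\tag{2.3}$$

Whenever $D_k,R_k>0$, the recursion for the direction reads

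$$\frac{d_{k+1}}{\|g_{k+1}\|^2}=-h_{k+1}+m_ku_k,\qquad m_k=\frac{N_kt_k}{R_k}.\tag{2.4}$$

The first lemma is algebraic. It involves neither $f$ nor the line search.

**Lemma 2.1.** *Let $g_0,g_1,\dots$ be arbitrary nonzero vectors. Then $D_k>0$ for all $k$, and*

$$t_{k+1}^2=a_k^2\|h_{k+1}\|^2+b_k^2(1-c_k^2)t_k^2,\tag{2.5}$$

*where*

$$|a_k-1|\le\frac{2|q_k|}{1+\mu|q_k|},\qquad \frac{N_k}{1+(\mu+1)|q_k|}\le b_k\le\frac{N_k}{1+\mu|q_k|}.\tag{2.6}$$

*Moreover, $t_0=\|h_0\|$ and, with $B=(1+2/\mu)^2+\mu^{-2}$,*

$$t_{k+1}^2\le\frac{t_k^2}{(1+\mu|q_k|)^2}+B\|h_{k+1}\|^2.\tag{2.7}$$

*Proof.* We have $D_0=\|g_0\|^2$ and $v_0=-h_0$. Suppose $D_k>0$. Write $v_k=q_kh_{k+1}+w_k$, so that $w_k\perp h_{k+1}$ and $\|w_k\|^2=(1-c_k^2)t_k^2$. By (2.4),

$$\frac{d_{k+1}}{\|g_{k+1}\|^2}=-\Big(1-\frac{N_kq_k}{R_k}\Big)h_{k+1}+\frac{N_k}{R_k}w_k.$$

For MCB2 this vector is $v_{k+1}$, and (2.5) and (2.6) follow.

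For MCB1, the definition of $N_k$ gives $0\le(1-N_k)q_k\le|q_k|$, because $c_k$ and $q_k$ have the same sign. Hence

$$\frac{D_{k+1}}{\|g_{k+1}\|^2}=1-\frac{N_kq_k}{R_k}=\frac{1+\mu|q_k|+(1-N_k)q_k}{R_k}>0.$$

Dividing by this number gives (2.5) and (2.6), with $a_k=1$ and $b_k=N_k/(1+\mu|q_k|+(1-N_k)q_k)$.

Finally, $N_k^2(1-c_k^2)\le(1+c_k^2)(1-c_k^4)\le1+c_k^2$ and $c_k^2t_k^2=q_k^2\|h_{k+1}\|^2$. Therefore

$$b_k^2(1-c_k^2)t_k^2\le\frac{t_k^2+q_k^2\|h_{k+1}\|^2}{(1+\mu|q_k|)^2}\le\frac{t_k^2}{(1+\mu|q_k|)^2}+\frac{\|h_{k+1}\|^2}{\mu^2}.$$

Since $|a_k|\le1+2/\mu$, we obtain (2.7). ∎

## 3. Global convergence

The following two assumptions are in force in this section and in Section 5.

**Assumption 3.1.** The value $f_*=\inf f$ is finite. We write $\Delta=f(x_0)-f_*$.

**Assumption 3.2.** The gradient is $L$-Lipschitz on the level set $\{x:f(x)\le f(x_0)\}$. If Search D is used, it is $L$-Lipschitz on $\mathbb R^n$.

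The only property of the line search that we need is that the decrease controls the true slope at both ends of the step.

**Lemma 3.1.** *Both searches are well defined, $f(x_{k+1})\le f(x_k)$, and*

$$\max\{(G_k^Tu_k)^2,(G_{k+1}^Tu_k)^2\}\le P_k:=M\big(f(x_k)-f(x_{k+1})\big)+e_k.\tag{3.1}$$

*For Search W, $M=L/(\delta(1-\sigma))$ and $e_k=0$. For Search D, $M=2(3\gamma+2L)^2/\gamma$ and $e_k=(3\gamma+L)^2\ell_k^2/4$.*

*Proof.* We may assume $d_k\ne0$. Strong Wolfe steps exist along every descent direction, since $f$ is bounded below. For Search W, (1.3) gives $L\|x_{k+1}-x_k\|\ge(1-\sigma)|G_k^Tu_k|$. The decrease is therefore at least $\delta(1-\sigma)(G_k^Tu_k)^2/L$. Also $|G_{k+1}^Tu_k|\le|G_k^Tu_k|$, which proves (3.1).

For Search D, let $|s|\ge\ell_k$. If $s$ is acceptable, then $f(x_k+su_k)\le f(x_k)-\gamma s^2/2$. In particular, the doubling ends. If $s$ is not acceptable, then $f(x_k+su_k)>f(x_k)-3\gamma s^2/2$. From
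$$|f(x_k+su_k)-f(x_k)-sG_k^Tu_k|\le Ls^2/2$$
we get, in these two cases respectively,

$$\operatorname{sign}(s)\,G_k^Tu_k\le L|s|/2,\qquad \operatorname{sign}(s)\,G_k^Tu_k\ge-(3\gamma+L)|s|/2.$$

For a null step, the second inequality with $s=\pm\ell_k$ gives $(G_k^Tu_k)^2\le e_k$. Otherwise the final $s$ is acceptable and $2s$ is not. Then $|G_k^Tu_k|\le(3\gamma+L)|s|$ and $|G_{k+1}^Tu_k|\le(3\gamma+2L)|s|$, while the decrease is at least $\gamma s^2/2$. ∎

Put $P_{-1}=m_{-1}=t_{-1}=0$ and
$$\Gamma_K=M\Delta+\sum_{k=0}^Ke_k.$$

With inexact gradients a single iteration may make no progress. We therefore pair consecutive iterations, adapting a device that Dai et al. [8] used for exact gradients.

**Lemma 3.2.** *If $g_0,\dots,g_K$ are nonzero, then for $0\le k\le K$*

$$\frac{(G_k^Th_k)^2}{(\|h_k\|+m_{k-1})^2}\le2(P_{k-1}+P_k).\tag{3.2}$$

*The right-hand sides sum to at most $4\Gamma_K$.*

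*Proof.* For $k=0$ this follows from (3.1). For $k\ge1$, (2.4) gives

$$G_k^Th_k=m_{k-1}G_k^Tu_{k-1}-\frac{\|d_k\|}{\|g_k\|^2}G_k^Tu_k,\qquad \frac{\|d_k\|}{\|g_k\|^2}\le\|h_k\|+m_{k-1}.$$

Thus $|G_k^Th_k|\le(\|h_k\|+m_{k-1})(\sqrt{P_{k-1}}+\sqrt{P_k})$, which implies (3.2). The last assertion follows by telescoping. ∎

We also use the following fact, obtained by expanding the square:

$$g_k\ne0,\quad\|g_k-G_k\|\le\|G_k\|\quad\Longrightarrow\quad G_k^Th_k\ge\tfrac12.\tag{3.3}$$

We can now prove the main theorem.

**Theorem 3.1.** *Let MCB1 or MCB2 be run with parameters (2.2) and with either search.*

*(i) Suppose that, for some $0\le\eta<1$ and $\zeta\ge0$,*

$$\|g_k-G_k\|\le\eta\|G_k\|+\zeta\quad\text{for all }k.\tag{3.4}$$

*Then either the method stops at a point with $\|G_k\|\le\zeta/(1-\eta)$, or for every $K\ge0$*

$$\min_{0\le k\le K}\|G_k\|\le\frac1{1-\eta}\left(\zeta+\sqrt{\frac{80B\,\Gamma_K}{\ln(K+2)}}\right).\tag{3.5}$$

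*In the latter case, if $\sum e_k<\infty$, then $\liminf\|G_k\|\le\zeta/(1-\eta)$.*

*(ii) Let $\sum e_k<\infty$, and let the $g_k$ be arbitrary nonzero vectors with $\sum\|g_k\|^{-2}=\infty$. Then*
$$\liminf_{k\to\infty}\frac{|G_k^Tg_k|}{\|g_k\|}=0.$$

The condition $\sum e_k<\infty$ always holds for Search W. For Search D it holds when $\sum\ell_k^2<\infty$.

*Proof.* If $g_k=0$, then (3.4) gives $(1-\eta)\|G_k\|\le\zeta$. So assume that all $g_k$ are nonzero.

Let $W_k=\sum_{i=0}^k\|h_i\|^2$ and $W_{-1}=0$. By (2.7), $t_k^2\le BW_k$. By (2.3) and (2.4), $m_k\le2t_k$. The Cauchy–Schwarz inequality gives

$$(\|h_k\|+m_{k-1})^2\le(1+4B)(\|h_k\|^2+W_{k-1})\le5BW_k.$$

Lemma 3.2 then yields

$$\sum_{k=0}^K\frac{(G_k^Th_k)^2}{W_k}\le20B\,\Gamma_K.\tag{3.6}$$

For (i), put $r=(1-\eta)\min_{k\le K}\|G_k\|-\zeta$. We may assume $r>0$. For $k\le K$, (3.4) gives $\|g_k\|\ge r$ and $\|g_k-G_k\|\le\|G_k\|$. Hence $W_k\le(k+1)/r^2$, and (3.3) applies. The left side of (3.6) is thus at least $\frac14r^2\ln(K+2)$. This proves (3.5).

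For (ii), the $k$th term of (3.6) equals
$$\Big(\frac{G_k^Tg_k}{\|g_k\|}\Big)^2\,\frac{W_k-W_{k-1}}{W_k}.$$
Since $W_k\to\infty$, the series $\sum(W_k-W_{k-1})/W_k$ diverges by the Abel–Dini theorem. As $\Gamma_K$ is bounded, the first factor has lower limit zero. ∎

**Remark 3.1.** If $\eta\ge1$, or if $\eta<1$ and $\|G_0\|=\zeta/(1-\eta)$, then (3.4) permits the supplied vectors at $x_0$ to be zero. No method whose steps lie in the span of the supplied vectors can then move. Hence both the range $\eta<1$ and the level $\zeta/(1-\eta)$ are optimal for such methods.

**Remark 3.2.** For exact gradients and $\mu>1+\rho$, the directions are descent directions [14], and Search W is the search used there. Thus Theorem 3.1 contains Theorems 3.1 and 3.2 of [14]. The proofs in [14] use a uniform positive lower bound on $\alpha_k$, which Remark 3.1 of that paper infers from the positivity of each step. Our proof needs no such bound.

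We next consider random errors. Let $(\mathcal F_k)$ be a filtration such that $x_0,\dots,x_k$ and $g_0,\dots,g_{k-1}$ are $\mathcal F_k$-measurable, and let the $e_k$ be deterministic. The choice among admissible steps may depend on the whole past. A stopped run is continued by keeping $x_k$ constant.

**Assumption 3.3.** Almost surely, $g_k=0$ only if $G_k=0$. There are $p,\kappa,\tau\in(0,1]$ such that, for $k\ge1$, the event

$$A_k=\big\{|g_k^TG_k|\ge\kappa\|g_k\|\|G_k\|,\quad|g_k^Td_{k-1}|\ge\tau\|g_k\|\|d_{k-1}\|\big\}$$

satisfies $\mathbb P(A_k\mid\mathcal F_k)\ge p$ on $\{G_k\neq0\}$.

This assumption requires neither unbiasedness nor a moment bound, and $p$ may be arbitrarily small.

**Theorem 3.2.** *Let (2.2) and Assumption 3.3 hold, with $\mu>1$ in the case of MCB1. Then, for either search,*

$$\sum_{k=1}^K\mathbb E\|G_k\|^2\le C_1\Gamma_K,\qquad C_1=\frac4{p\kappa^2}\Big(1+\frac2{\nu\tau}\Big)^2.$$

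*If $\sum e_k<\infty$, then almost surely $\sum\|G_k\|^2<\infty$, and so $G_k\to0$. If Search W is used and $\|\nabla f\|^2\ge2\lambda(f-f_*)$ on the level set for some $\lambda>0$, then*

$$\mathbb E[f(x_k)-f_*]\le\Big(1+\frac{4\lambda}{C_1M}\Big)^{-\lfloor k/2\rfloor}\Delta.$$

*Proof.* On $A_k\cap\{G_k\ne0\}$ we have $|q_{k-1}|\ge\tau\|g_k\|t_{k-1}$. By (2.3) and (2.4), $m_{k-1}\le2\|h_k\|/(\nu\tau)$ there. Hence (3.2) gives

$$\kappa^2\|G_k\|^2\,\mathbf 1_{A_k}\le2\Big(1+\frac2{\nu\tau}\Big)^2(P_{k-1}+P_k),$$

which is trivially true when $G_k=0$. Since $G_k$ is $\mathcal F_k$-measurable,

$$\mathbb E\|G_k\|^2\le\tfrac12C_1\,\mathbb E(P_{k-1}+P_k).$$

Summing proves the first two assertions. For the third, put $F_k=\mathbb E[f(x_k)-f_*]$. Then
$$2\lambda F_{k+1}\le2\lambda F_k\le\tfrac12C_1M(F_{k-1}-F_{k+1}),$$
and the bound follows by induction. ∎

The constant $C_1$ grows like $\tau^{-2}$. For the stopping time
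$$K_\varepsilon=\inf\{k:\|G_k\|\le\varepsilon\},$$
a much better dependence holds, because the contraction in (2.7) accumulates over many iterations.

**Theorem 3.3.** *Let (2.2) and Assumption 3.3 hold, let $\|g_k-G_k\|\le\frac12\|G_k\|$ for all $k$, and let Search W be used. Then*

$$\mathbb EK_\varepsilon\le320\,C_2\,\tau^{-2/3}\,\frac{M\Delta}{\varepsilon^2},\qquad C_2=2+\Big(1+\frac1\mu\Big)\frac Bp.$$

*Proof.* Fix an integer $j\ge1$, and put $K=\min\{K_\varepsilon,j\}$ and $T_k=\varepsilon^2t_k^2/4$. For $k<K$ we have $\|h_k\|\le2/\varepsilon$, and so

$$(\|h_k\|+m_{k-1})^2\le4\varepsilon^{-2}\big(1+2\sqrt{T_{k-1}}\big)^2\le20\varepsilon^{-2}(1+T_{k-1}).$$

By Lemma 3.2 and (3.3), $\sum_{k<K}(1+T_{k-1})^{-1}\le320M\Delta/\varepsilon^2$. The Cauchy–Schwarz inequality gives

$$K^2\le\frac{320M\Delta}{\varepsilon^2}\sum_{k<K}(1+T_{k-1}).\tag{3.7}$$

To bound the last sum, put
$$\Phi(T)=\frac{\mu\tau T^{3/2}}{1+\mu\tau\sqrt T}.$$
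For $1\le k<K$ we have $|q_{k-1}|\ge\tau\sqrt{T_{k-1}}$ on $A_k$. Using $(1+z)^{-2}\le1-z/(1+z)$ for $z\ge0$ in (2.7), we obtain

$$T_k\le T_{k-1}-\mathbf 1_{A_k}\Phi(T_{k-1})+B.$$

This also holds for $k=0<K$, with $A_0$ the sure event, since $T_{-1}=0$ and $T_0\le1$. Summing gives $\sum_{k<K}\mathbf 1_{A_k}\Phi(T_{k-1})\le BK$. Both $\{k<K\}$ and $T_{k-1}$ are $\mathcal F_k$-measurable, so

$$\mathbb E\sum_{k<K}\Phi(T_{k-1})\le\frac Bp\,\mathbb EK.$$

If $T\ge\tau^{-2/3}$, then $T/\Phi(T)=1+1/(\mu\tau\sqrt T)\le(1+1/\mu)\tau^{-2/3}$. Hence, for every $T\ge0$,
$$1+T\le\tau^{-2/3}\big(2+(1+1/\mu)\Phi(T)\big).$$
Taking expectations in (3.7) now gives

$$(\mathbb EK)^2\le\mathbb E(K^2)\le320\,C_2\,\tau^{-2/3}\frac{M\Delta}{\varepsilon^2}\,\mathbb EK.$$

This bounds $\mathbb EK$ as claimed. Let $j\to\infty$. ∎

## 4. Worst-case examples

In this section $\delta\le1/2$, so that exact steps on convex quadratics satisfy (1.3). For $x\in\mathbb R^2$, let $x^\perp$ denote its counterclockwise rotation by $\pi/2$.

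We first show that the conditions on $\mu$ in (2.2) are necessary. For $\rho=\mu=0$, MCB1 is DY and MCB2 is FR. Part (i) uses the function on which Powell [17] exhibited slow progress of FR.

**Theorem 4.1.** *Let $0<\eta<1$ and $\rho\in[0,1]$. Each of the following occurs on a strongly convex quadratic in two variables, with exact line searches and $\|g_k-G_k\|\le\eta\|G_k\|$.*

*(i) MCB2 with $\mu=0$, and in particular FR, has $\inf_k\|G_k\|>0$.*

*(ii) MCB1 with any given $\mu\in[0,1)$ has a zero denominator in $\beta_0$.*

*(iii) DY has positive denominators at all iterations, and $\inf_k\|G_k\|>0$.*

*Proof.* (i) Let $f(x)=\frac12\|x\|^2$, $x_0\ne0$ and $g_k=x_k-\eta x_k^\perp$. We claim that $x_k\neq0$ and

$$\bar v_k:=(1+\eta^2)v_k=\frac{-x_k+Y_kx_k^\perp}{\|x_k\|^2},\qquad Y_k\ge(k+1)\eta.$$

This holds for $k=0$. If it holds for $k$, the exact search gives $x_{k+1}\perp\bar v_k$ and
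$$\|x_{k+1}\|^2=\frac{\|x_k\|^2}{1+Y_k^{-2}}.$$
Since $\bar v_k^Tx_{k+1}^\perp=\bar v_k^Tx_k^\perp=Y_k$, we have $\bar v_k=Y_kx_{k+1}^\perp/\|x_{k+1}\|^2$. Thus $g_{k+1}^T\bar v_k=-\eta Y_k<0$, and so $N_k\ge1$. By (2.4), $v_{k+1}=-h_{k+1}+N_kv_k$. Therefore $Y_{k+1}=\eta+N_kY_k$, which proves the claim. Consequently

$$\|G_k\|^2\ge\|x_0\|^2\prod_{j\ge1}\big(1+(\eta j)^{-2}\big)^{-1}>0.$$

(ii) Let $f(x)=\frac12x^T\operatorname{diag}(1,s^{-2})x$ and $x_0=(1,s^3)$, with $0<s<1$. Take $g_0=G_0=(1,s)$. The exact step gives $G_1=\frac12(1-s^2)(1,-1/s)$. Choose $s$ so small that

$$t_0\|G_1\|=\frac{1-s^2}{2s}\ge\frac2{\eta(1-\mu)}.$$

The vector $g_1=G_1-v_0/((1-\mu)t_0^2)$ has relative error at most $\eta$. It gives $q_0=-1/(1-\mu)$, and hence $R_0=0$.

(iii) Use the function and first step of (ii), with $\mu=0$. Choose $r_k\in(0,1)$ with $\sum r_k\le s^2$, and put
$$g_{k+1}=G_{k+1}-(1-r_k)\,v_k/t_k^2.$$
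Since $G_{k+1}\perp v_k$, we have $q_k=r_k-1$ and $R_k=r_k$. By (2.4),

$$D_{k+1}=\|g_{k+1}\|^2/r_k>0,\qquad v_{k+1}=v_k-r_kh_{k+1}.$$

As $v_k^Th_{k+1}<0$, the sequence $t_k$ increases. Every error therefore has norm at most $1/t_0$.

Furthermore, $|G_{k+1}^Tv_{k+1}|=r_k\|G_{k+1}\|^2/\|g_{k+1}\|^2\le r_k$. The Hessian lies between $I$ and $s^{-2}I$, so $\|x_{k+2}-x_{k+1}\|\le r_k/t_0$. Hence $\|G_k-G_1\|\le1/t_0\le\frac12\|G_1\|$ for all $k\ge1$. Thus $\|G_k\|\ge\frac12\|G_1\|$, and the relative errors are at most $2/(t_0\|G_1\|)\le\eta$. ∎

The next lower bound applies to every error sequence of a given size, whether random or not. We have not tried to optimize its constants.

**Theorem 4.2.** *Assume (2.2). There are positive constants $\eta_0,C_3,C_4$, depending only on $\mu$, with the following property. Let $0<\eta\le\eta_0$, and let $L,\Delta,\varepsilon>0$ satisfy*
$$\Lambda:=L\Delta/\varepsilon^2\ge C_3\ln(1/\eta).$$
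*Then there are a coercive $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient, a point $x_0$ with $f(x_0)-f_*\le\Delta$, and a rule for choosing steps in Search W from the past of the run, such that*

$$K_\varepsilon\ge C_4\,\eta^{-2/3}\Lambda$$

*for every error sequence with $\|g_k-G_k\|\le\eta\|G_k\|$.*

*Proof.* We place conical wells in a row and make the iterates circle each well once, with little decrease. Put
$$\mu'=\mu+1,\qquad\eta_0=10^{-11}/\mu',\qquad t_*=(100\mu'\eta)^{-1/3}.$$
Then $t_*\ge1000$ and $\mu'\eta t_*\le10^{-8}$.

*Step 1: the direction turns slowly.* Suppose that $\|G_{k+1}\|=1$ and $G_{k+1}^Td_k=0$. Then $|c_k|\le\eta$, $|q_k|\le\eta t_k$ and $1-\eta\le\|g_{k+1}\|\le1+\eta$. If $t_k\le2t_*$, then (2.5) and (2.6) give

$$t_{k+1}^2\ge\frac{(1-2\eta t_k)^2}{(1+\eta)^2}+\frac{(1-\eta^2)^3t_k^2}{(1+\mu'\eta t_k)^2}\ge0.9+t_k^2-3\eta^2t_k^2-2\mu'\eta t_k^3\ge t_k^2+\tfrac12.$$

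The second fraction increases with $t_k$, and it exceeds $t_*^2$ when $t_k\ge2t_*$. In all cases, therefore,

$$t_{k+1}^2\ge\min\{t_k^2+\tfrac12,\ t_*^2\}.\tag{4.1}$$

Suppose also that $t_k\ge s$, where $1000\le s\le t_*$. Then $m_k\ge(1-\eta^2)s/(1+\mu'\eta s)\ge0.9s$. The vector $-h_{k+1}+m_ku_k$ has component at least $0.8s$ along $u_k$. By (3.3), its component along $-G_{k+1}$ lies in $[\frac12,\frac1{1-\eta}]$. Hence $u_{k+1}$ is obtained by turning $u_k$ towards $-G_{k+1}$ through an angle

$$0<\varphi_k\le2/s.\tag{4.2}$$

*Step 2: the function.* Let $J\ge3t_*$ be an integer. For $0\le j\le J$ put

$$z_j=(10j,0),\qquad s_j=\min\{1000+j/2,\ t_*\},\qquad H_j=\sum_{i<j}60/s_i.$$

Write $x^{(1)}$ for the first coordinate of $x$. Fix three nonnegative $C^\infty$ functions:

- $\chi_0$ is supported in the disc of radius 4 about $(-10,0)$, and equals $3-(x^{(1)}+10)/2000$ on the concentric disc of radius 3;
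- $\chi_1$ is supported in $\|x\|\le4$, and equals $\|x\|$ for $1\le\|x\|\le3$;
- $\chi_2:\mathbb R\to[0,1]$ equals 0 on $(-\infty,4]$ and 1 on $[6,\infty)$.

With $Q=[-14,10J+4]\times[-4,4]$, define

$$f(x)=\chi_0(x)+\sum_{j=0}^J\chi_1(x-z_j)-\sum_{j=0}^{J-1}\frac{60}{s_j}\chi_2(x^{(1)}-10j)+\operatorname{dist}(x,Q)^2.$$

This function is coercive. Within each sum the gradients have disjoint supports, so $\nabla f$ is Lipschitz with an absolute constant $L_0$. Also

$$f(x)=\|x-z_j\|-H_j\qquad\text{for }1\le\|x-z_j\|\le3.$$

Take $x_0=(-10,-2+11\eta)$. Comparing the sum with an integral gives

$$f(x_0)-f_*\le3+H_J\le120\ln t_*+60J/t_*.\tag{4.3}$$

*Step 3: the geometry of one step.* Write $u_k=(\cos\psi_k,\sin\psi_k)$. Let $r_k^j=(z_j-x_k)^Tu_k^\perp$ be the signed distance from $z_j$ to the $k$th search line. Then

$$r_k^{j+1}=r_k^j-10\sin\psi_k.\tag{4.4}$$

We say that step $k$ *targets* $z_j$ if $x_{k+1}=z_j-r_k^ju_k^\perp$, the point of the search line nearest to $z_j$. If moreover $1<r_k^j<3$, then $G_{k+1}=-u_k^\perp$. The second condition in (1.3) then holds, and Step 1 applies. If $t_k\ge s_j$, we get

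$$\psi_{k+1}=\psi_k+\varphi_k,\qquad r_{k+1}^j=r_k^j\cos\varphi_k,\qquad G_{k+1}^Tu_{k+1}=-\sin\varphi_k,$$

with $0<\varphi_k\le2/s_j$.

If step $k+1$ targets the same centre, its length is $r_k^j\sin\varphi_k>0$. Its decrease is $r_k^j(1-\cos\varphi_k)\ge\frac12r_k^j\sin^2\varphi_k$. So it satisfies the first condition in (1.3).

*Step 4: passing between wells.* We prove by induction that the first step $k$ targeting $z_j$ is admissible and satisfies, after reducing the angle modulo $2\pi$,

$$|\psi_k|\le0.1,\qquad t_k\ge s_j,\qquad 2-30/s_j\le r_k^j\le2.\tag{4.5}$$

Let step 0 target $z_0$. We have $G_0=(-1/2000,0)$, so $t_0\ge1000$ and $|\psi_0|\le\arcsin\eta$. Also
$$r_0^0=(2-11\eta)\cos\psi_0-10\sin\psi_0\in[2-22\eta,\,2].$$
The step is positive, has length at most 11, and decreases $f$ by at least 1. Thus (1.3) and (4.5) hold.

Assume (4.5) for some $j<J$. Keep targeting $z_j$ until the first index $l>k$ with
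$$\psi_l\ge3\pi/2\quad\text{and}\quad r_l^{j+1}\le2,$$
and let step $l$ target $z_{j+1}$.

By (4.4), the switch occurs at the latest when the angle first reaches or passes $2\pi$. The total turn up to the switch is therefore less than 7. Inductively, (4.1) keeps $t_i\ge s_j$, and the total loss of radius is at most $\sum\varphi_i^2\le14/s_j$. Hence

$$2-44/s_j\le r_i^j\le2\qquad(k\le i\le l),$$

and Step 3 applies throughout. If the switch never occurs, the gradient norm stays equal to 1 and the lower bound below holds trivially. So assume $l<\infty$.

By (4.4), $-10\sin\psi_l\le44/s_j$. Since $3\pi/2\le\psi_l\le2\pi+0.002$, we get $|\psi_l-2\pi|\le0.005$. Thus $\psi_{l-1}>3\pi/2$, and the minimality of $l$ gives $r_{l-1}^{j+1}>2$. One turn changes $r_i^{j+1}$ by at most $\varphi_i^2+10\varphi_i\le22/s_j$. Therefore

$$2-30/s_{j+1}\le r_l^{j+1}\le2.$$

The total turn exceeds 6, so $l-k\ge3s_j$. By (4.1),
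$$t_l^2\ge\min\{s_j^2+\tfrac32s_j,\ t_*^2\}\ge s_{j+1}^2.$$
This proves (4.5) for $j+1$.

It remains to check the decrease at step $l$. Its length is $r_{l-1}^j\sin\varphi_{l-1}+10\cos\psi_l\in(0,11]$, and its initial slope lies in $[-2/s_j,0)$. So (1.3) requires a decrease of at most $11/s_j$. The actual decrease is at least $(60-44)/s_j$. This completes the induction. After the iterates reach the last well, any admissible steps may be used.

*Step 5: counting and scaling.* At most $2t_*$ indices have $s_j<t_*$. The gradient norm therefore exceeds $\varepsilon_0=1/4000$ for at least

$$3\sum_{j<J}s_j\ge3t_*(J-2t_*)\ge Jt_*$$

iterations.

Put $\Lambda'=\varepsilon_0^2\Lambda/L_0$ and $J=\lfloor t_*\Lambda'/120\rfloor$. With $C_3=80L_0/\varepsilon_0^2$ we have $\Lambda'\ge240\ln t_*$. Hence $J\ge3t_*$, the bound (4.3) is at most $\Lambda'$, and $Jt_*\ge t_*^2\Lambda'/240$.

Finally, replace $f$ by $(a\varepsilon/\varepsilon_0)f(\cdot/a)$ and $x_0$ by $ax_0$, where $a=L_0\varepsilon/(L\varepsilon_0)$. This scaling preserves (2.1), (1.3) and relative errors. It turns $L_0$, $\varepsilon_0$ and the gap bound $\Lambda'$ into $L$, $\varepsilon$ and $\Delta$. Since $t_*^2=(100\mu'\eta)^{-2/3}$, the theorem follows. ∎

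**Remark 4.1.** Zero errors are allowed in Theorem 4.2. For large $\Lambda$, the choice $\eta=e^{-\Lambda/C_3}$ gives a number of iterations exponential in $\Lambda$. Thus the logarithm in (3.5) cannot be avoided, and Theorem 3.3 would be false without a condition such as Assumption 3.3.

## 5. Application to noisy and compressed gradients

Consider first isotropic relative noise,

$$g_k=G_k+\eta\|G_k\|Z_k,\qquad0<\eta\le\tfrac12,\tag{5.1}$$

where $Z_k$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $\mathcal F_k$.

**Corollary 5.1.** *Let (2.2) and (5.1) hold, and let Search W be used. Then*

$$\mathbb EK_\varepsilon\le C\,n^{1/3}\eta^{-2/3}\,\frac{L\Delta}{\varepsilon^2},$$

*where $C$ depends only on $\mu,\delta,\sigma$. If also $\mu>1$ in the case of MCB1, then $G_k\to0$ almost surely.*

*For $n=2$, $\delta\le1/2$, $\eta\le\eta_0$ and $L\Delta/\varepsilon^2\ge C_3\ln(1/\eta)$, the supremum of $\mathbb EK_\varepsilon$ over objectives and admissible step rules has exact order $\eta^{-2/3}L\Delta/\varepsilon^2$.*

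*Proof.* For a unit vector $u$, the variable $X=(Z_k^Tu)^2$ satisfies $\mathbb EX=1/n$ and $\mathbb E(X^2)\le3/n^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge1/(4n))\ge3/16$.

Suppose $d_{k-1}\ne0$, since otherwise the second condition in $A_k$ is trivial. By symmetry, with conditional probability at least $3/32$ we have both $|Z_k^Tu_{k-1}|\ge1/(2\sqrt n)$ and $(Z_k^Tu_{k-1})(G_k^Tu_{k-1})\ge0$. On this event

$$|g_k^Tu_{k-1}|\ge\frac{\eta\|G_k\|}{2\sqrt n}\ge\frac{\eta\|g_k\|}{3\sqrt n}.$$

The angle between $g_k$ and $G_k$ is always at most $\pi/6$. So Assumption 3.3 holds with $p=3/32$, $\kappa=1/2$ and $\tau=\eta/(3\sqrt n)$. Now apply Theorems 3.2, 3.3 and 4.2. ∎

Theorem 3.1(ii) also covers vectors that need not be close to the gradient in norm.

**Corollary 5.2.** *Let (2.2) hold, let the level set be bounded, and let $\sum e_k<\infty$. Suppose that each $g_k$ is one of the following:*

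- *the vector of signs of the coordinates of $G_k$;*
- *the vector obtained from $G_k$ by keeping only one coordinate of largest modulus;*
- *$S_kG_k$, where $S_k$ is any symmetric matrix with eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$.*

*Then either the method stops at a stationary point, or $\liminf\|G_k\|=0$.*

*Proof.* The $g_k$ are bounded and vanish only when $G_k=0$. They satisfy $G_k^Tg_k\ge\min\{n^{-1/2},a/b\}\|G_k\|\|g_k\|$. Apply Theorem 3.1(ii). ∎

## 6. Conclusion

The term $\mu|d_k^Tg_{k+1}|$ in MCB1 and MCB2 controls the length of the direction for arbitrary input vectors. For objectives that are bounded below with a Lipschitz gradient, and with a two-sided line search, this gives convergence under every relative gradient error below one. FR and DY can fail at every positive error level.

Nondegenerate random errors keep this term active. They turn the lower limit into an almost sure limit, and an exponential worst case into a polynomial expected bound. For isotropic noise, the dependence on $\eta$ and $\varepsilon$ is sharp in the plane in the range given in Corollary 5.1. We have not determined whether the factor $n^{1/3}$ is necessary.
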